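\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\tO}{\widetilde O}

\title{The Minimax Regret of Stochastic Submodular Bandits\\ with Full Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly picks at most $B$ out of $n$ elements and sees one noisy value of an unknown monotone submodular function. We prove that its minimax $(1-1/e)$-regret over $T$ rounds is $\widetilde\Theta(\min\{T,\sqrt{nBT},nB^2\})$ for every horizon, whenever $n\ge B^6$. The best earlier upper bounds were $\tO(B\sqrt{nT})$ and $\tO(n^{1/3}B^{2/3}T^{2/3})$. The optimal rate is attained by a polynomial-time explore-then-commit algorithm. This is possible because a $(1-1/e-\eps)$-approximation costs only $\widetilde\Theta(nB/\eps)$ noisy evaluations for $\eps\ge1/B$, which is linear in $1/\eps$. If the mean reward may adapt to the learner's past actions, the saving disappears: for $T\le nB^4$ the minimax regret becomes $\widetilde\Theta(\min\{T,(nB)^{1/3}T^{2/3}\})$.
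\end{abstract}

\section{INTRODUCTION}

Suppose an advertiser seeds a few users of a large social network each day and learns only how many people the campaign reached. Audiences overlap, so the expected reach is a monotone submodular function of the seed set. This is a combinatorial multi-armed bandit (CMAB) problem with full-bandit feedback. Even exact values do not allow efficient approximation beyond $1-1/e$ \cite{NW78}, so the learner is compared with that fraction of the optimum.

The usual approach runs an offline algorithm on empirical means and then commits to its output \cite{Nie22,Nie23}. Accuracy $\eps$ then costs order $1/\eps^2$ plays, and the regret grows as $T^{2/3}$. Nie, Aggarwal and Quinn \cite{NAQ24} carried out this program for $k$-submodular rewards. They raised two questions, both open already for ordinary submodular functions ($k=1$): can the regret be $\sqrt T$, and what are the lower bounds? Nikolaou and Terzi \cite{NT26} have since answered the first for $k=1$ under a size constraint, with regret $\tO(B\sqrt{nT})$. We determine the minimax rate of that problem in all three parameters.

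\medskip\noindent{\bf Our Contributions:}
\begin{itemize}
\item For stochastic rewards and $n\ge B^6$, we give an efficient algorithm with regret $\tO(\min\{\sqrt{nBT},nB^2\})$.
\item We prove a matching lower bound for every horizon, at the ratio $1-1/e$ itself. It needs only $n\ge B^2$.
\item We show that the number of noisy evaluations needed for a $(1-1/e-\eps)$-approximation is $nB/\eps$ up to logarithmic factors, for small $\eps\ge 1/B$ and $n\ge B^6$.
\item When the mean rewards are chosen adaptively, we show that $(nB)^{1/3}T^{2/3}$ is the minimax rate for $nB\le T\le nB^4$ and $n\ge B^4$.
\end{itemize}

With $nB/\eps$ plays one cannot measure all marginal gains accurately. We give each element a random \emph{handicap} and measure it only to the precision of that handicap, so about an $\eps$ fraction of the elements get the full precision $\eps/B$. If the algorithm is $\eps$ short of its target, it therefore finds somewhat more than an $\eps$ fraction of the optimal set. The rest of the optimal set must then supply the missing value with fewer elements. Their marginal gains are larger, and they become easier to find. The difficulty is that many candidates must be tested in each play, and they change one another's marginal gains. We make the candidates part of a fractional solution, and show by a leave-one-out argument that no single handicap has much effect on the rest of the run.

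\begin{remark}
All results concern $k=1$ and a size constraint. For $n<B^6$ our upper bound carries an additive $\tO(B^8)$ term, and we do not claim that it is tight there. We have not tried to reduce the logarithmic factors, which are large.
\end{remark}

\begin{table}[h]
\centering\small
\caption{Regret under a size constraint, without logarithmic factors or the trivial bound $T$.}
\medskip
\begin{tabular}{llccc}
\toprule
Ref. & Rewards & Ratio & Upper bound & Lower bound\\
\midrule
\cite{Nie22} & stochastic & $1-1/e$ & $n^{1/3}B^{4/3}T^{2/3}$ & --\\
\cite{NAQ24}, $k=1$ & stochastic & $1/2$ & $n^{1/3}BT^{2/3}$ & --\\
\cite{Fou24} & stochastic & $1-1/e$ & $n^{1/3}B^{2/3}T^{2/3}$ & --\\
\cite{WZ26} & adversarial & $1-1/e$ & $n^{1/3}B^{2/3}T^{2/3}$ & --\\
\cite{NT26} & adversarial & $1-1/e$ & $B\sqrt{nT}$ & --\\
Theorem~\ref{thm:main} & stochastic & $1-1/e$ & $\min\{\sqrt{nBT},nB^2\}$ & matching\\
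Theorem~\ref{thm:ada} & adaptive means & $1-1/e$ & $(nB)^{1/3}T^{2/3}$ & matching\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Related works:}
\paragraph{Submodular CMAB} The adversarial problem goes back to \cite{SG08}; see \cite{Nia21} for a general reduction and \cite{WZ26,Agg26} for matroids. The algorithm of \cite{NT26} pays for exploration with the gap between $1-(1-1/B)^B$ and $1-1/e$. We use this gap too, and our upper bound for adaptive rewards is their method with a different exploration rate. Tajdini, Jain and Jamieson \cite{TJJ24} prove $T^{2/3}$ lower bounds against a robust greedy benchmark. That benchmark is more demanding, and Theorem~\ref{thm:main} shows that those rates do not transfer to $(1-1/e)$-regret.

\paragraph{Techniques} We use the multilinear extension \cite{CCPV11} and a log-barrier update \cite{WL18}. Examining random subsets of the ground set is the idea behind stochastic greedy \cite{Mir15,Fou24}. Our leave-one-out argument is a noisy relative of the analysis of randomized core-sets \cite{MZ15,BENW15}. The hard functions perturb the hidden-set construction of \cite{NW78}, and their analysis selects a round by the exponential mechanism \cite{MT07}.

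\section{BACKGROUND}

\subsection{Submodular Functions}
Let $V=[n]$, $1\le B\le n$, $\alpha=1-1/e$ and $\rho=1-1/B$. Write $S+i=S\cup\{i\}$ and $f(i\mid S)=f(S+i)-f(S)$. A function $f:2^V\to[0,1]$ is monotone submodular if $f(i\mid S)$ is nonnegative and nonincreasing in $S$. A set is \emph{feasible} if $|S|\le B$, and $\OPT$ is the largest value of a feasible set. We use the bounds $\rho^{B-1}\ge1/e$ and $1-\rho^B\ge\alpha+1/(9B)$.

For a target value $v$, define the \emph{surplus}
\[
u_v(S)=\rho^{B-|S|}\,(f(S)-v)\quad\text{if }|S|\le B,\qquad u_v(S)=0\quad\text{otherwise}.
\]
The classical greedy analysis says that the surplus need never decrease when $v\le\OPT$. The next lemma keeps a term that this analysis discards.

\begin{lemma}\label{lem:point}
Let $O$ be optimal with $|O|=B\ge2$, let $v\le\OPT$ and $|S|<B$. Then $h(S):=\sum_{o\in O\setminus S}(u_v(S+o)-u_v(S))$ is nonnegative. If $u_v(S)\le0$, then
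\[
h(S)\ge\frac{\OPT-v}{e}+\frac{|O\cap S|}{B}\,|u_v(S)|.
\]
\end{lemma}
\begin{proof}
The term of $o$ equals $\rho^{B-|S|-1}[f(o\mid S)-(v-f(S))/B]$, which is nonnegative if $f(S)\ge v$. Since $\sum_o f(o\mid S)\ge\OPT-f(S)$, the brackets sum to at least $\OPT-v+|O\cap S|(v-f(S))/B$.
\end{proof}

\subsection{CMAB}
In round $t$ the learner plays a feasible set $S_t$. It observes a reward in $[0,1]$ with conditional mean $f_t(S_t)$, where $f_t$ is monotone submodular. Its regret is
\[
\alpha\max_{|O|\le B}\E\sum_{t=1}^T f_t(O)-\E\sum_{t=1}^Tf_t(S_t).
\]
In the \emph{stochastic} model $f_t=f$ is fixed, and rewards are independent given the actions. In the \emph{adaptive} model $f_t$ may depend on the history before round $t$; observations may still be noisy. Denote the minimax regrets by $\mathcal R^{\rm sto}$ and $\mathcal R^{\rm ada}$.

\subsection{Main Results}
Tildes hide powers of $\log(nT)$. Lower bounds assume that $n$ exceeds an absolute constant, and $C$ denotes a sufficiently large absolute constant.

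\begin{theorem}\label{thm:main}
If $n\ge B^6$, then for all $T$,
\[
\mathcal R^{\rm sto}=\widetilde\Theta\big(\min\{T,\sqrt{nBT},nB^2\}\big).
\]
The lower bound holds for $n\ge B^2$. The upper bound is attained in polynomial time, and holds for all $n$ after adding $\tO(B^8)$.
\end{theorem}

\begin{theorem}\label{thm:pac}
(a) Let $0\le\eps\le1/2$, $\bar\eps=\max\{\eps,1/B\}$, $0<p<1$ and $\OPT>0$. In the stochastic model, there is an algorithm that with probability at least $1-p$ returns a feasible set of value at least $(\alpha-\eps)\OPT$ after at most
\[
\frac1{\OPT}\Big(\frac{nB}{\bar\eps}+\frac{B^4}{\bar\eps^4}\Big)\cdot\mathrm{polylog}\Big(\frac{2n}{p\,\OPT}\Big)
\]
plays. It does not need to know $\OPT$.

(b) If $n\ge B^2$ and $C\ln n/B\le\eps\le1/200$, then $\Omega(nB/\eps)$ plays are necessary, even for $\OPT=1$ and $p=1/2$.
\end{theorem}

\begin{theorem}\label{thm:ada}
If $n\ge B^4$ and $T\le nB^4$, then $\mathcal R^{\rm ada}=\widetilde\Theta(\min\{T,(nB)^{1/3}T^{2/3}\})$.
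\end{theorem}

We often use the Chernoff bound $\PP(X\ge x)\le2^{-x}$ for $x\ge6\E X$. It holds for sums of independent indicators and for hypergeometric variables.

\section{Stochastic Rewards: The Upper Bound}

Until Section~\ref{sec:regret} we assume that $\OPT\le1/4$, and that a \emph{call} on a feasible $S$ returns an independent Bernoulli variable with mean $f(S)$. Fix an integer $L\ge C\ln(2n)$ and an accuracy $\eta\in[1/(L^2B),1/L^2]$. Put
\[
N=\big\lceil L^{10}nB/\eta+L^{20}(B/\eta)^4\big\rceil,\qquad\mu=L/N.
\]
Constants in $O(\cdot)$ do not depend on $C$, and $e^{-L}$ is smaller than any fixed inverse power of $N$ that we need. To \emph{estimate to within $x$} means to average $O(L/x^2)$ calls, so that the error exceeds $x$ with probability at most $e^{-3L}$.

\subsection{Algorithm}

The main subroutine, $\textsc{Stage}(A,v)$, fills half of the remaining budget at almost no loss of surplus. Its input is $v\in[1/8,1/4]$ and a set $A$ with $b:=B-|A|\ge\max\{L,L\eta B\}$. Let
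\[
\gamma=\eta B/b\in[\eta,1/L],\qquad u=u_{v-\gamma},\qquad\dmax=1/(L^3B).
\]
Note that $|u|\le1/4$. From a call returning $X$ we can draw a sign $Y\in\{\pm1\}$ with conditional mean $\rho^{B-|S|}(X-v+\gamma)$, so that $\E Y=u(S)$. For infeasible $S$ we draw a fair sign and play nothing. Calls inside a stage return these signs.

Let $\dmin$ be the number of the form $2^{-j}\dmax$ in $(\gamma\dmax/2,\gamma\dmax]$. Each $i\notin A$ independently draws a handicap $\delta_i\in\{\dmin,2\dmin,4\dmin,\dots,\dmax\}$. Each value $\delta<\dmax$ has probability $\delta/(2\dmax)$, and $\dmax$ has the remaining probability.

The state is a set $A_t$, initially $A$, and a score $z_i$ for each $i\notin A_t$, initially $1$. Define
\[
\beta_i=\frac{\mu L^2}{\delta_i},\qquad y_i=\frac{\beta_i}{z_i},\qquad q_i=\exp\Big(L-\frac{8Lz_i}{\delta_i}\Big).
\]
Let $R$ contain each $i\notin A_t$ independently with probability $y_i$; it is redrawn for every call. Write
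\[
U_t=\E_R\,u(A_t\cup R),\qquad g_i(t)=\frac{\partial U_t}{\partial y_i}=\E_R\big[u(A_t\cup R\cup\{i\})-u(A_t\cup (R\setminus\{i\}))\big].
\]
Then $|g_i|\le1/2$, and $g_i$ does not depend on $y_i$.

\medskip\noindent\textbf{$\textsc{Stage}(A,v)$.} For $t=0,1,\dots$:
\begin{enumerate}
\item Stop if $\sum_iq_i>1/2$ (\emph{abort}), if $|A_t|\ge|A|+b/2$ (\emph{full}), or if $t=N$.
\item Otherwise perform step $t$, which is exactly one of the following.
\begin{itemize}
\item \emph{Update}, with probability $1/2$. Call $A_t\cup R$ and get $Y$. For every $i\notin A_t$, set
\[
\hat g_i=\frac{Y(\one[i\in R]-y_i)}{y_i(1-y_i)},\qquad d_i=\mu(\delta_i-z_i-\hat g_i),\qquad z_i\leftarrow\min\{1,z_i+d_i\}.
\]
\item \emph{Inspect $i$}, with probability $q_i$. Estimate $g_i(t)$ to within $\dmin/8$. If the estimate is at least $\dmin/8$, \emph{accept} $i$ by adding it to $A_t$.
\item \emph{Idle}, with the remaining probability.
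\end{itemize}
\end{enumerate}
Let $\tau$ be the stopping time. Draw $\lceil L/\eta\rceil$ sets $A_\tau\cup R$, estimate $u$ on each to within $\eta$, and return the best feasible one. Give up if there is none, or if the stage would exceed $100N$ calls.

\medskip
Thus $z_i$ tracks $\delta_i$ minus a moving average of $g_i$. An element is inspected once this average is comparable to its handicap.

\subsection{Analysis of a Stage}

\begin{proposition}\label{prop:stage}
If $v\le\OPT$, then with probability at least $1/2$ the stage returns a feasible $A'\supseteq A$ such that either $f(A')\ge0.75v$, or both $|A'|\ge|A|+b/2$ and $u_v(A')\ge u_v(A)-5\eta$.
\end{proposition}

We ignore the cap on calls until the end of the proof. Unless the stage has aborted, $z_i\in[\delta_i/8,1]$, so $y_i\le\bar y_i:=8L^3/(N\delta_i^2)$. From $\dmin\ge\eta/(2L^3B)$ we get $N\ge L^7\dmin^{-4}$. Also $\E\delta_i^{-1}\le L/\dmax$ and $\E\delta_i^{-2}\le2/(\dmin\dmax)$. Substituting gives
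\begin{equation}\label{eq:par}
\bar y_i\le\frac1{\sqrt N}\Big(\frac{\dmin}{\delta_i}\Big)^2\le\dmin^2,\qquad
\E\sum_i\bar y_i\le\frac{32b}{L},\qquad
\E\sum_i\beta_i\le\frac{\eta}{L^3}.
\end{equation}
The next three lemmas are drift computations, proved in Appendix~\ref{app}.

\begin{lemma}[Few inspections]\label{lem:insp}
For any fixed handicaps, the stage aborts with probability at most $\dmin^2$, and inspections use at most $N$ calls in expectation.
\end{lemma}

Define weights $w_t=\frac\mu2(1+\frac\mu4)^{t+1-N}$. They satisfy $1\le\sum_{t<N}w_t\le3$.

\begin{lemma}[Tracking]\label{lem:track}
Fix the handicaps and $i\notin A$. With probability at least $1-e^{-L}$, we have $\sum_{t<s}w_tg_i(t)\one[i\notin A_t]\le5\delta_i$ for all $s\le\tau$.
\end{lemma}

\begin{lemma}[Ascent]\label{lem:asc}
With probability $1-O(1/L)$, we have $U_\tau\ge u(A)-\eta$, and $U_\tau\ge U_t-\eta$ for all $t<\tau$.
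\end{lemma}

Most handicaps are of order $\dmax$, so Lemma~\ref{lem:track} alone is far too weak. The key lemma replaces $\delta_i$ by $\dmin$, at a cost proportional to the probability that $i$ is accepted. Fix an optimal $O$ with $|O|=B$. Let $m_t=|(O\cap A_t)\setminus A|$, and let $\tau_m$ be the smaller of $\tau$ and the first $t$ with $m_t=m$.

\begin{lemma}[Leave one out]\label{lem:loo}
For $o\in O\setminus A$ and $m\ge1$, the sum $X=\sum_{t<\tau_m}w_tg_o(t)\one[o\notin A_t]$ satisfies
\[
\E X\le30\dmin+10\dmax\,\PP(o\in A_{\tau_m}).
\]
\end{lemma}
\begin{proof}
The \emph{outside record} of a run consists of the handicaps of all $i\ne o$, the type of each step, and the pair $(R\setminus\{o\},Y)$ for each call. An inspection of $o$ is recorded as an idle step, without its calls. Let $Q$ be the law of the record when $o$ is deleted from the ground set. If the real run accepts $o$, or aborts only because of $q_o$, we complete its record by continuing the process without $o$.

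The completed record determines the other scores, the other accepted elements, and hence the numbers $g_o(t)$. It also determines its own version of $\tau_m$. Let $X^*$ be the maximum of $\sum_{t<s}w_tg_o(t)$ over all $s$ up to that time. Then $X^*$ is a function of the record. Since $X$ is one of these partial sums, $X\le X^*$.

Let $\PP_\delta$ denote conditioning on $\delta_o=\delta$. Given the full past, the next recorded step type and the next $R\setminus\{o\}$ have the same law as under $Q$. Given these, the presence of $o$ shifts the mean of a recorded sign by at most $\bar y_o/2$, and both means lie in $[-1/4,1/4]$. Each recorded call therefore contributes at most $\bar y_o^2/3$ to the Kullback--Leibler divergence from $Q$. By Lemma~\ref{lem:insp}, at most $2N$ such calls are expected before the completion begins. The chain rule, convexity, Pinsker's inequality and \eqref{eq:par} show that the law of the record under $\PP_\delta$ is within total variation distance $(\dmin/\delta)^2$ of $Q$.

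Fix a handicap value $\delta<\dmax$. By Lemma~\ref{lem:track}, $\PP(X>5\delta,\ \delta_o\le\delta)\le e^{-L}$. Hence
\[
\PP(X>5\delta)\le e^{-L}+\max_{\delta'>\delta}\PP_{\delta'}(X^*>5\delta)\le e^{-L}+2(\dmin/\delta)^2+\PP_\delta(X^*>5\delta).
\]
Under $\PP_\delta$, suppose that a partial sum in $X^*$ exceeds $5\delta$. If the real run performed all steps of that sum with $o\notin A_t$, then the event of Lemma~\ref{lem:track} failed. Otherwise it aborted, or it accepted $o$ while $m_t<m$. Thus
\[
\PP_\delta(X^*>5\delta)\le e^{-L}+\dmin^2+\PP_\delta(o\in A_{\tau_m}).
\]
Always $X\le3/2$, and except with probability $e^{-L}$ we have $X\le5\dmax$. In the latter case,
\[
X\le5\dmin+\sum_{\delta<\dmax}5\delta\,\one[X>5\delta],
\]
where the sum is over handicap values. Take expectations, and use $\sum_\delta10\dmin^2/\delta\le20\dmin$ and $\delta=2\dmax\PP(\delta_o=\delta)$.
\end{proof}

\begin{lemma}[Progress]\label{lem:prog}
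If $v\le\OPT$, then with probability $1-O(1/L)$ the stage ends full or has $U_t>-1/100$ for some $t<\tau$.
\end{lemma}
\begin{proof}
Call a step $t<\tau$ \emph{poor} if $U_t\le-1/100$. Since $u\ge-1/4$, in a poor step $S=A_t\cup R$ has $u(S)\le-1/200$ with probability at least $1/50$. Apply Lemma~\ref{lem:point} with target $v-\gamma$, and note that $\E_R h(S)=\sum_{o\in O\setminus A_t}(1-y_o)g_o(t)$. For an absolute constant $c>0$ this gives
\[
\sum_{o\in O\setminus A_t}g_o(t)\ge c\Big(\gamma+\frac{m_t}B\Big)\one[t\text{ is poor}]-B\dmin^2-B\,\PP_R(|S|\ge B).
\]
The event $|S|\ge B$ requires $|R|>b/2$. The set $R$ is dominated by a set that includes each $i$ with probability $\bar y_i$. After averaging over the handicaps, the size of that set is a sum of independent indicators with mean at most $32b/L$. So the expectation of $\one[t<\tau]\,\PP_R(|S|\ge B)$ is at most $2^{-L/2}$.

Multiply by $w_t$, sum over $t<\tau_m$, and apply Lemma~\ref{lem:loo} to each $o$. At most $m$ elements of $O$ are accepted by time $\tau_m$, so
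\[
\Big(\gamma+\frac{\lfloor m/2\rfloor}B\Big)\,\E\sum_{t<\tau}w_t\one\big[t\text{ is poor},\ \lfloor m/2\rfloor\le m_t<m\big]=O(B\dmin+m\dmax).
\]
Recall that $B\dmin\le\gamma/L^3$, $\dmax=1/(L^3B)$ and $\gamma\ge1/(L^2B)$. The expectation is therefore $O(1/L)$ for $m=1$ and $O(1/L^3)$ for $m\ge2$. Summing over powers of two $m\le2B$, the poor steps have expected total weight $O(1/L)$. A run with $N$ steps, all poor, has weight at least $1$. Markov's inequality and Lemma~\ref{lem:insp} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stage}]
With probability $1-O(1/L)$, the stage does not abort, $\sum_i\bar y_i\le b/24$, and the conclusions of Lemmas~\ref{lem:asc} and~\ref{lem:prog} hold. Then each final draw is infeasible with probability at most $2^{-b/4}$. Since $|u|\le1/4$, it has $u\ge U_\tau-\eta$ with probability at least $\eta$. So with probability $1-O(1/L)$ the output satisfies $u(A')\ge U_\tau-3\eta$.

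If the stage ends full, we use $u(A')\ge u(A)-4\eta$. Passing from $u$ to $u_v$ changes this comparison by at most $\gamma(1-\rho^b)\le\eta$. Otherwise $u(A')\ge-1/100-4\eta$. As $B\ge L$, we have $\rho^{-B}\le3$, so $f(A')\ge v-\gamma-3(1/100+4\eta)\ge0.75v$. Finally, the expected number of calls is at most $3N$, so the cap is reached with probability at most $3/100$.
\end{proof}

\subsection{Regret Bound}\label{sec:regret}

\begin{proof}[Proof of Theorem~\ref{thm:pac}(a)]
Set $\eta=\bar\eps/L^2$. We first keep the normalization above.

\emph{Building a set for a target $v\in[1/8,1/4]$.} Start from $A=\emptyset$. While $b=B-|A|\ge\max\{L,L\eta B\}$, run $\textsc{Stage}(A,v)$ up to $L$ times. After each run, estimate $f(A)$ and $f(A')$ to within $\eta$.
\begin{itemize}
\item If the estimate of $f(A')$ is at least $0.72v$, return $A'$.
\item If $|A'|\ge|A|+b/2$ and the estimated loss in $u_v$ is at most $7\eta$, continue with $A\leftarrow A'$.
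\item If neither happens in $L$ runs, give up.
\end{itemize}
After the loop, perform $\min\{b,L\}$ greedy steps, estimating every $f(A+i)$ to within $\eta/L$, and return $A$. These steps use $O(nL^4/\eta^2)=O(N)$ calls. The whole procedure uses $O(L^2N)$ calls.

Suppose $v\le\OPT$. By Proposition~\ref{prop:stage}, each iteration gives up with probability at most $2^{-L}$, apart from estimation errors. An early return has value at least $0.7v$. Otherwise there are at most $\log_2B+1$ iterations, each losing at most $9\eta$ in $u_v$. Each greedy step loses at most $2\eta/L$, because some element has marginal gain at least $(v-f(A))/B$. So the final set has $u_v(A)\ge-\rho^Bv-L\eta$, and its unused budget is $b\le L\eta B$. Therefore
\[
f(A)\ge v+u_v(A)-b/B\ge\Big(\alpha+\frac1{9B}\Big)v-\frac{2\bar\eps}{L}.
\]
Since $(\eps+\frac1{9B})v\ge\bar\eps/72$, in both cases the output has value at least $(\alpha-\eps)(v+\eta)+2\eta$.

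\emph{Searching for the target.} Estimate the value of the output to within $\eta$. Say that $v$ \emph{passes} if there is an output and its estimate is at least $(\alpha-\eps)(v+\eta)+\eta$. Then every tested $v\le\OPT$ passes, and a passing $v$ comes with a set of value at least $(\alpha-\eps)(v+\eta)$. If $1/8$ passes, bisection finds a passing $v$ with $\OPT\le v+\eta$ in $O(L)$ tests, and we return its set. If $1/8$ fails, then $\OPT<1/8$.

\emph{Removing the normalization.} Maintain an upper bound $M\ge\OPT$, initially $1$. Run the search on $f/(4M)$ with $L=\lceil C\ln(2n/(pM))\rceil$. If $1/8$ fails, halve $M$ and repeat. (The analysis above used no upper bound on the values of infeasible sets.) To implement a call, average $\lceil4L/M\rceil$ rewards to get $Z$, and toss a coin of bias $\min\{1,Z/(4M)\}$. The multiplicative Chernoff bound gives $\PP(Z>4M)\le e^{-6L}$. So this coin can be coupled with an exact call except with probability $e^{-5L}$.

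All failures at scale $M$ together have probability at most $e^{-L/2}\le pM/2$, and these bounds sum to at most $p$. Scale $M$ takes $O(L^4N/M)$ plays, and $M\ge\OPT$ throughout.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We may assume $T\ge4nB$ and $\OPT\ge1/T$. Run Theorem~\ref{thm:pac}(a) with $p=1/T$, and play its output in all remaining rounds. Each exploratory play has regret at most $\OPT$. The total regret is thus
\[
\tO\big(nB/\bar\eps+(B/\bar\eps)^4\big)+\eps T+1.
\]
Take $\eps=\sqrt{nB/T}$ if $T\le nB^3$, and $\eps=0$ otherwise. Since $B/\bar\eps\le B^2$, the term $(B/\bar\eps)^4$ is at most $B^8$, and it is at most $nB/\bar\eps$ when $n\ge B^6$.
\end{proof}

\section{Stochastic Rewards: The Lower Bound}

\subsection{Hard Functions}

In this section and the next, let $C\ln n/B\le\eps\le1/40$, $r=\eps B/8$ and $D=B-r$. For $G\subseteq V$ define
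\[
f_G(S)=1-\exp\big(-|S|/D+\eps\,\zeta(|S\setminus G|)\big),\qquad\zeta(x)=1-(1-2x/B)_+^2.
\]
Elements of $G$ are slightly better than the others. However, $f_G(S)=f_\emptyset(S)$ once $|S\setminus G|\ge B/2$, so a typical large set reveals nothing about $G$. Call a feasible set \emph{short} if $|S|<3B/4$, and \emph{long} otherwise. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:hard}
(a) For all $G,O\subseteq V$ with $|O|=B$, there is a monotone submodular $f_{G,O}:2^V\to[0,1]$ that equals $f_G$ whenever $|S\cap O|\le r$, and has $f_{G,O}(O)\ge1-20\eps|O\setminus G|/D$.

(b) For feasible $S$, the gap $\alpha+\eps/8-f_G(S)$ is nonnegative. It is at least $\eps/3$ if $|S\setminus G|\ge B/2$, and at least $0.09$ if $S$ is short.

(c) If $S\neq\emptyset$ is short and $|S\setminus G|$, $|S\setminus G'|$ differ by at most one, then the $\chi^2$ divergence between Bernoulli laws with means $f_G(S)$ and $f_{G'}(S)$ is at most $70\eps^2/(B|S|)$.
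\end{lemma}

All rewards below are Bernoulli. The \emph{exposure} $e_i$ of an element $i$ is the sum of $1/|S_t|$ over the short rounds with $i\in S_t$. Thus $\sum_ie_i$ is at most the number of short rounds.

To bound the overlap of the played sets with a hidden set $Z$, we pick a round $J$ with $\PP(J=t)\propto e^{|S_t\cap Z|}$. Given the plays and $Z$,
\begin{equation}\label{eq:soft}
\max_t|S_t\cap Z|\le\ln T+\E_J|S_J\cap Z|.
\end{equation}
Deleting one element of $Z$ changes each $\PP(J=t)$ by a factor of at most $e$.

\subsection{Regret Bound}

\begin{proposition}\label{prop:low}
Let $n\ge B^2$ and $K=\lfloor c\,nB/\eps\rfloor$ for a small absolute constant $c$. There is a distribution of stochastic instances on which, for every $T\le K/(4\eps)$, every algorithm has expected regret at least $\eps T/10$.
\end{proposition}
\begin{proof}
Put each element in $G$ independently with probability $\pi=96B/(\eps n)\le96/(C\ln n)$. If $|G|\ge\pi n/2$, let $O$ be a uniform $B$-subset of $G$ and use $f_{G,O}$, which has $\OPT=1$. Otherwise use the zero function; this has probability at most $2^{-r}$.

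Consider the \emph{$G$-run}, whose rewards have mean $f_G$. Given $G$, its plays are independent of $O$, and each has expected overlap at most $B^2/|G|\le r/6$ with $O$. So the real run can be coupled with the $G$-run except with probability $(T+1)2^{-r}$.

Next consider the \emph{clean run}. Its rewards have mean $f_G$ in the first $K$ short rounds, and mean $f_\emptyset$ in all other rounds. Count exposure only in those $K$ rounds. We claim that in the clean run
\begin{equation}\label{eq:nohit}
\PP\big(\max_t|S_t\cap G|>B/4\big)\le1/4.
\end{equation}
Fix $i$, and let $\E_1$ and $\E_0$ condition on $i\in G$ and $i\notin G$. Let $\phi_i$ be the probability that $i\in S_J$ when $J$ is drawn using $Z=G\setminus\{i\}$. By Lemma~\ref{lem:hard}(c), the two laws of the transcript and $G\setminus\{i\}$ have Kullback--Leibler divergence at most $70\eps^2\E_0e_i/B$. For $\phi\in[0,1]$ we have $(\sqrt{\E_1\phi}-\sqrt{\E_0\phi})^2\le\int(\sqrt{d\PP_1}-\sqrt{d\PP_0})^2\le\mathrm{KL}(\PP_0\|\PP_1)$. Hence
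\[
\E_1\phi_i\le2\E_0\phi_i+140\eps^2\E_0e_i/B.
\]
Now draw $J$ using $Z=G$. Then $(1-\pi)\sum_i\E_0\phi_i=\E|S_J\setminus G|\le B$, and $(1-\pi)\sum_i\E_0e_i\le K$. So
\[
\E|S_J\cap G|\le e\pi\sum_i\E_1\phi_i\le\frac{e\pi}{1-\pi}\Big(2B+\frac{140\eps^2K}{B}\Big)\le\frac B{32}
\]
for small $c$. Also $\ln T\le3\ln n\le B/32$. Now \eqref{eq:soft} and Markov's inequality give \eqref{eq:nohit}.

Couple the clean run with the $G$-run. If no overlap with $G$ exceeds $B/4$, they agree until the $(K+1)$-th short round. On that event, the gaps of Lemma~\ref{lem:hard}(b) in the $G$-run sum to at least $\min\{\eps T/3,\,0.09K\}=\eps T/3$. The gaps are always nonnegative. The regret is therefore at least
\[
\frac34\cdot\frac{\eps T}3-\frac{\eps T}8-T(T+1)2^{-r}\ge\frac{\eps T}{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}(b)]
Suppose fewer than $K$ plays are made, and treat the output as one more play. By the proof above, with probability at least $2/3$ we have $\OPT=1$ and the output has value at most $\alpha+\eps/8-\eps/3<\alpha-\eps/5$. Replace $\eps$ by $5\eps$.
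\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We first extend a lower bound to longer horizons. Suppose a distribution of instances forces regret $\kappa T$ for all $T\le2T_0$, where $\kappa\ge1/T_0$ and $T_0$ is large. For $T>T_0$, multiply each reward by an independent coin of bias $T_0/T$, which scales $f$ by that factor. Each coin is independent of the action in its round. So the new regret equals the expected unscaled regret of the $T'$ rounds whose coin is $1$. Conditioned on all coins, those rounds form a run of a randomized algorithm with horizon $T'$. The regret is thus at least
\[
\kappa\,\E[T';T'\le2T_0]-\E[T';T'>2T_0]=\Omega(\kappa T_0).
\]

Let $\eps_0=C\ln n/B$, and suppose $\eps_0\le1/40$. Proposition~\ref{prop:low} applies whenever $T\le c'nB/\eps^2$, with $c'=c/8$. For $T\le c'nB/\eps_0^2$, the choice $\eps=\min\{1/40,\sqrt{c'nB/T}\}$ gives regret $\Omega(\min\{T,\sqrt{nBT}\})$. For larger $T$, the extension gives $\Omega(nB/\eps_0)=\Omega(nB^2/\ln n)$.

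If $\eps_0>1/40$, then $B=O(\ln n)$. Take $f(S)=\one[i^*\in S]$ for a uniform $i^*$. Within $n/(4B)$ rounds, $i^*$ is found with probability at most $1/4$. So the regret is at least $T/3$ for $T\le n/(4B)$, and $\Omega(\min\{T,n/B\})$ for all $T$. This is the claimed bound up to logarithmic factors.
\end{proof}

\section{Adaptive Rewards}

The algorithm of Section~3 relies on closely examined elements behaving like the others. An adaptive environment can defeat this by removing the advantage of any element that is examined too often. This section proves Theorem~\ref{thm:ada}.

\subsection{Algorithm}

We follow \cite{NT26}. Fix $\theta\in(0,1]$ and a distribution $\nu$ on $[B]$ with $\nu_m=\theta/(2\sqrt{mB})$ for $m<B$. Then $\nu_B\ge1-\theta+\theta/(2B)$. Run exponential weights on $V$, with current distribution $x$. In each round draw $m\sim\nu$, play the set $R_m$ of $m$ independent draws from $x$, and observe the reward $Z$. If $i$ was drawn $n_i$ times, give it the loss
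\[
\ell_i=\frac{\rho^{B-m}(1-Z)\,n_i}{m\nu_mx_i}.
\]
Condition on the past, and let $F_m=\E f_t(R_m)$. Then $\E\ell_i=\sum_m\rho^{B-m}(1-\E f_t(R_{m-1}+i))$. For $|O|=B$, submodularity gives
\[
\Big\langle\E\ell,\ x-\frac{\one_O}B\Big\rangle\ge\sum_{m=1}^B\rho^{B-m}\Big(\frac{f_t(O)}B+\rho F_{m-1}-F_m\Big)\ge\alpha f_t(O)-F_B.
\]
The expected reward is at least $F_B-\theta$, and $\E\sum_ix_i\ell_i^2\le\sum_m2n/(m\nu_m)\le8nB/\theta$. With learning rate $\lambda$, the standard bound for nonnegative losses gives regret at most
\[
\theta T+\frac{\ln n}{\lambda}+\frac{4\lambda nBT}{\theta}.
\]
Optimizing $\lambda$ and $\theta$ yields $O((nB\ln n)^{1/3}T^{2/3})$.

\subsection{Lower Bound}

Take disjoint blocks $V_1,\dots,V_B$ of size $\lfloor n/B\rfloor$, and let $O$ contain one independent uniform element $o_j$ of each. Let $X_t$ be the set of elements whose exposure before round $t$ is at least $E:=B/(70\eps^2)$. Put $G_t=O\setminus X_t$ and $K=\lfloor cnE\rfloor$, for a small constant $c$. The environment uses $f_t=f_{G_t,O}$ until one of the following has happened, and $f_t=0$ afterwards:
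\[
\text{(i) $K$ short rounds;}\qquad\text{(ii) a play with }|S_t\cap O|>r;\qquad\text{(iii) }|O\cap X_t|>B/400.
\]
Until then, the run can be coupled with a clean run that has mean $f_{G_t}$ in short rounds, has mean $f_\emptyset$ in long rounds, and ends at (i) or at time $T$. Let $X$ be the last set $X_t$ of the clean run, so $|X|\le cn$.

Fix $O\setminus V_j$, and compare the clean runs with $o_j=i$ and $o_j=i'$. Their rewards differ only in short rounds that contain $i$ or $i'$ while it is outside $X_t$. By Lemma~\ref{lem:hard}(c), the conditional $\chi^2$ divergences sum to at most $2(E+1)/E\le3$ along every history. So the likelihood ratio has second moment at most $e^3$. Let $i'$ be an independent uniform element of $V_j$. By Cauchy--Schwarz, any $[0,1]$-valued functions $\phi_i$ of the transcript and $O\setminus V_j$ satisfy
\[
\E\phi_{o_j}\le5\sqrt{\E\phi_{i'}}.
\]
We use this twice. With $\phi_i=\one[i\in X]$, summing over $j$ gives $\E|O\cap X|\le5B\sqrt{2c}$. So (iii) has probability at most $1/4$ for small $c$.

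Next let $\phi_i$ be the probability that $i\in S_J$, when $J$ is drawn using $Z=O\setminus V_j$. Then $\E\phi_{i'}\le2B^2/n$. By \eqref{eq:soft} and $n\ge B^4$,
\[
\E\max_t|S_t\cap O|\le\ln T+5eB\sqrt{2B^2/n}\le2\ln n+20\le r/4.
\]
So (ii) also has probability at most $1/4$.

Before the environment switches to zero, $f_t(O)\ge1-\eps/10$. By Lemma~\ref{lem:hard}(b), each such round has regret at least $\eps/10$ against $O$, and at least $0.08$ if it is short. The only exception is the round that triggers (ii), whose regret is at least $-1$. Later rounds have regret zero. The expected regret is therefore at least
\[
\tfrac12\min\{\eps T/10,\ 0.08K\}-1,\qquad\text{where }K=\Theta(nB/\eps^2).
\]
Take $\eps$ to be the point of $[C\ln n/B,1/40]$ nearest to $(nB/T)^{1/3}$. For $T\le nB^4$, this gives the claimed bound up to a factor $O(\ln^2n)$. If the interval is empty, or if $T\le n/(4B)$, use the instance $\one[i^*\in S]$ of the previous section. \qed

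\section{Conclusion}
On large ground sets, the minimax $(1-1/e)$-regret of stochastic submodular bandits is linear until $T\approx nB$, grows as $\sqrt{nBT}$ until $T\approx nB^3$, and then stays at $nB^2$, up to logarithmic factors. There is no $T^{2/3}$ regime unless the environment changes over time. Three cases remain open: ground sets with $n<B^6$, oblivious adversaries, and the exact rates for matroid constraints and for $k\ge2$.

\appendix
\section{Missing Proofs}\label{app}

We drop the index $i$ when discussing one element. Put $a=\mu/\beta=\delta/L^2$, so that $\mu/y=az$, and put $\Gamma=g+z-\delta$. In an update, $\E\hat g=g$, $|\hat g|\le1/y$ and $\E\hat g^2\le2/y$. Since $|\delta-z|\le1$ and $y\le1/2$,
\begin{equation}\label{eq:mom}
\E d=-\mu\Gamma,\qquad|d|\le2az,\qquad\E d^2\le5\mu az.
\end{equation}
In particular, scores stay positive. We use $e^x\le1+x+x^2$ for $|x|\le1$.

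\subsection{Proof of Lemma~\ref{lem:insp}}
Let $\lambda=8L/\delta$, so that $q=e^{L-\lambda z}$, $\lambda|d|\le1$ and $5\lambda a\le1/4$. Consider the change $\Delta q$ in an update. If $z\le\delta/2$, the truncation at $1$ is inactive, and \eqref{eq:mom} gives
\[
\E\Delta q\le\lambda\mu q\,(g+z-\delta+5\lambda az)\le\lambda\mu q\,(g-3\delta/8).
\]
If $z>\delta/2$, then $q\le e^{-3L}$ before the update and $q\le3e^{-3L}$ after it. Since $g\le1/2$, in both cases
\[
\E\Delta q\le-L\mu q+\frac{4L\mu}{\dmin}\,q\,\one[g\ge\delta/4]+3e^{-3L}.
\]
An inspected element with $g\ge\delta/4$ is accepted with probability at least $1/2$. So $\sum_iq_i\one[g_i\ge\delta_i/4]$ is at most twice the probability of an acceptance in the current step. There are at most $B$ acceptances, and each one only removes a term from $Q_t=\sum_{i\notin A_t}q_i$. A step is an update with probability $1/2$. Summing over steps,
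\[
\E Q_\tau+\frac{L\mu}2\,\E\sum_{t<\tau}Q_t\le ne^{-7L}+\frac{4L\mu B}{\dmin}+2nNe^{-3L}\le\frac{5L\mu B}{\dmin}.
\]
The abort probability is thus at most $10L\mu B/\dmin$. The expected number of inspections is at most $10B/\dmin$, and each costs $O(L/\dmin^2)$ calls. Both claims follow from $B\le1/\dmin$ and $N\ge L^7\dmin^{-4}$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}
Let $W_t=(1+\mu/4)^{t-N}\le1$, so that $w_t=\mu W_{t+1}/2$. Consider
\[
M_s=W_sz(s)+\sum_{t<s}w_t(g(t)-\delta),
\]
stopped at $\tau$ or just after the element is accepted. Let $\xi=d$ in an update, and $\xi=0$ in any other step. Then $\E\xi=-\mu\Gamma/2$ and $\E\xi^2\le3\mu az$. Truncation only lowers $z$, so
\[
M_{t+1}-M_t\le W_{t+1}\big(\xi+\mu z/4+\mu(g-\delta)/2\big)=W_{t+1}\big(\xi-\E\xi-\mu z/4\big).
\]
With $\lambda=L/\delta$ we have $\lambda|\xi-\E\xi|\le4/L$ and $\lambda\E\xi^2\le\mu z/4$. Hence $e^{\lambda M_s}$ is a supermartingale. Also $M_0=W_0\le e^{-L/5}\le\delta$. By Ville's inequality, with probability at least $1-e^{-L}$ we have $M_s\le2\delta$ for all $s$. Now use $z>0$ and $\sum_tw_t\le3$. \qed

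\subsection{Proof of Lemma~\ref{lem:asc}}
By \eqref{eq:par}, with probability $1-O(1/L)$ the handicaps satisfy $\sum_i\bar y_i\le B$ and $\sum_i\beta_i\le\eta/L^2$. Fix such handicaps, and define
\[
\Psi_t=U_t-\sum_{i\notin A_t}\beta_i\Big(\ln\frac{z_i}{\delta_i}+\frac{\delta_i}{z_i}-1\Big).
\]
Each subtracted term is nonnegative, and is at most $L\beta_i$ when $z_i\in[\delta_i/8,1]$. So $\Psi_\tau\le U_\tau$, and $\Psi_t\ge U_t-\eta/L$ for $t<\tau$. Also $U_0\ge u(A)-\sum_i\beta_i$ and $\tau\ge1$. It therefore suffices to show that $\Psi_\tau\ge\Psi_t-\eta/2$ for all $t<\tau$.

With probability at least $1-Ne^{-3L}$, all inspections are accurate. An acceptance then raises $U$ by $(1-y_i)g_i\ge0$ and removes a subtracted term, so $\Psi$ does not decrease.

For updates, regard $\Psi$ as a function of $y$. Its partial derivatives are the numbers $\Gamma_i$. Truncation raises $y_i$ in a region where $z_i\ge1$, and there $\Gamma_i>0$. So we may ignore truncation and take
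\[
\Delta y=\frac{\beta}{z+d}-\frac\beta z=-\frac{yd}z+\frac{yd^2}{z(z+d)},\qquad|\Delta y|\le\frac{2y|d|}z.
\]
The second derivatives of $U$ are at most $1$ in absolute value, and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Thus
\begin{equation}\label{eq:taylor}
\Delta\Psi\ge\sum_i\Gamma_i\Delta y_i-\|\Delta y\|_1^2-\sum_i\beta_i(\Delta y_i/y_i)^2.
\end{equation}
By \eqref{eq:mom}, together with $a/z\le8/L^2$ and $ay\le8\beta/L^2$,
\[
\E[\Gamma\Delta y]\ge\frac{\mu y}z(\Gamma^2-10a|\Gamma|)\ge-\frac{25\mu ya^2}z\ge-\frac{\mu\beta}{L^2},\qquad
\beta\,\E(\Delta y/y)^2\le\frac{160\mu\beta}{L^2}.
\]
Over all elements and all $N=L/\mu$ steps, these losses total $O(\eta/L^3)$.

Next, $|\hat g_i|\le2+\one[i\in R]/y_i$ gives $|\Delta y_i|\le(16\mu/\dmin)(3y_i+\one[i\in R])$. Therefore
\[
N\,\E\|\Delta y\|_1^2=O\Big(\frac{N\mu^2B^2}{\dmin^2}\Big)=O\Big(\frac{L^8B^4}{N\eta^2}\Big)=O(\eta^2/L^{12}).
\]
Sum \eqref{eq:taylor} over the updates in a time interval. The result is at least the increment of a martingale minus the increment of a nondecreasing process. Since $|\Gamma_i|\le2$, the martingale has total variance $O(\eta^2/L^{12})$. The nondecreasing process has final expectation $O(\eta/L^3)$. By Doob's and Markov's inequalities, both stay within $\eta/6$ of zero with probability $1-O(1/L)$. Then $\Psi$ loses at most $\eta/2$ on every interval. \qed

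\subsection{Proof of Lemma~\ref{lem:hard}}
(a) Let $P(s)=e^{-s/D}$ on $[0,r]$ and $P(s)=e^{-r/D}(B-s)/D$ on $[r,B]$. This function is continuously differentiable, convex, decreasing and nonnegative, and $P\le D|P'|$. Let $c_i=1$ on $O\cap G$, $c_i=1-20\eps\ge1/2$ on $O\setminus G$, and $c_i=0$ elsewhere. For $x\in[0,1]^V$ put
\[
\Lambda(x)=\frac1D\sum_i(1-c_i)x_i-\eps\,\zeta\Big(\sum_{i\notin G}x_i\Big),\qquad H(x)=P\Big(\sum_ic_ix_i\Big)e^{-\Lambda(x)},
\]
and let $f_{G,O}(S)=1-H(\one_S)$. This equals $f_G(S)$ when $|S\cap O|\le r$.

Write $\Lambda_i$ and $\Lambda_{ij}$ for partial derivatives. Since $0\le\zeta'\le4/B$, all $\Lambda_i$ are nonnegative. Moreover $\Lambda_i\ge16\eps/D$ for $i\notin G$, and $\Lambda_i\ge1/(2D)$ for $i\notin G\cup O$. So $H$ is nonincreasing, with values in $[0,1]$. Its gradient is Lipschitz, and piecewise
\[
\partial_i\partial_jH=e^{-\Lambda}\big[P''c_ic_j+|P'|(c_i\Lambda_j+c_j\Lambda_i)+P\Lambda_i\Lambda_j-P\Lambda_{ij}\big].
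\]
Only the last term can be negative. It vanishes unless $i,j\notin G$, and then $\Lambda_{ij}\le8\eps/D^2$. If one of the two, say $i$, lies in $O$, then $|P'|c_i\Lambda_j\ge8\eps P/D^2$. Otherwise $\Lambda_i\Lambda_j\ge1/(4D^2)\ge8\eps/D^2$. So all mixed derivatives are nonnegative, and $f_{G,O}$ is submodular. Finally, $\Lambda\ge0$ gives
\[
H(\one_O)\le P(B-20\eps|O\setminus G|)\le20\eps|O\setminus G|/D.
\]

(b) We have $B/D\le1+\eps/4$. For feasible $S$ this gives
\[
f_G(S)\le1-e^{-1}\big(1-\eps/4+\eps\,\zeta(|S\setminus G|)\big)\le\alpha+\eps/8-\eps\,\zeta(|S\setminus G|)/3,
\]
which proves the first two claims. For short $S$, we have $f_G(S)\le1-e^{-0.76}\le0.54\le\alpha-0.09$.

(c) The two means differ by at most $4\eps/B$. Each is at most $0.54$ and at least $1-e^{-0.9|S|/B}\ge|S|/(2B)$. So the divergence is at most $(4\eps/B)^2\cdot2B/(0.46|S|)\le70\eps^2/(B|S|)$. \qed

\end{document}
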